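# The Capture Radius of Tangent Distance Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tangent distance method aligns two images by repeatedly linearizing the transformation manifold of one of them. Its convergence guarantees weaken as the condition number $\kappa$ of the manifold's metric grows. The analysis of Vural and Frossard covers transformations of size $\kappa^{-1}$, and general Gauss–Newton theory covers size $\kappa^{-1/2}$. We determine how far these guarantees can be improved for the undamped iteration, on images whose tangent vectors obey a fixed bandwidth bound. For every closed group of planar affine maps, we prove convergence within a radius of order $\kappa^{-1/3}$ with additive updates and $\kappa^{-1/4}$ with compositional updates. Both exponents are optimal for rigid motions, and no sequence of Gaussian filters improves the second. For translations of images with bandwidth $B$, the worst-case radius is asymptotic to $c_*B^{-1}\kappa^{-1/6}$, with an explicit $c_*\approx4.94$. We then consider nonnegative images supported in a disc of radius $R$. The smallest fixed Gaussian filter that recovers all their translations of length at most $\delta\ll R$ has size of order $\delta^{3/4}R^{1/4}\log^{1/8}(R/\delta)$.

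*Keywords.* Image registration, tangent distance, Lucas–Kanade method, convergence radius, hierarchical registration, lower bounds.

## 1 Introduction

The transformed copies of a reference image form a manifold in image space, and registering a target image amounts to locating its projection on this manifold. The tangent distance method [1, 2] projects the target on a tangent plane, moves to the corresponding manifold point, and repeats. It is a Gauss–Newton iteration, and for translations it is the Lucas–Kanade method [3]. The size of the transformations that it is sure to recover is its capture radius.

Vural and Frossard [4] bound this radius from below for general transformation models, with and without low-pass filtering. Their bound depends on the smallest eigenvalue $\eta_{\min}$ of the metric tensor. This eigenvalue is small when some transformation barely changes the image, as happens with oriented textures and nearly round objects. In terms of the condition number $\kappa$ of the metric, they guarantee a radius of order $\kappa^{-1}$. The theory of nonlinear least squares gives $\kappa^{-1/2}$, which is optimal for general maps [5].

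One could hope that for images $\kappa$ plays no role at all. In one dimension the method recovers every shift below half of the shortest wavelength, as Lucas and Kanade observed for a sinusoid. This suggests the familiar rule that the filter size should be proportional to the displacement. In this work we show that the truth lies between this rule and the known guarantees.

We first consider images whose tangent vectors obey a fixed bandwidth bound, condition (2) below. **For every closed group of affine maps, the capture radius is at least of order $\kappa^{-1/3}$ with the additive update of [4], and at least of order $\kappa^{-1/4}$ with a compositional update. For rigid motions, neither exponent can be improved.** The two updates agree to first order [6], but their worst-case radii are of different orders. **For translations of band-limited images the exponent is $1/6$, and we find the optimal asymptotic constant.** In particular, the half-wavelength rule fails in two dimensions. The table compares the orders of the guarantees under condition (2).

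| Result | Radius | Noise level | Radius optimal for |
|---|---|---|---|
| [4, Theorem 3] | $\kappa^{-1}$ | $\sqrt{\eta_{\min}/\kappa}$ | |
| [5, Theorem 18] | $\kappa^{-1/2}$ | $\sqrt{\eta_{\min}/\kappa}$ | general least squares |
| Additive update | $\kappa^{-1/3}$ | $\sqrt{\eta_{\min}}$ | rigid motions |
| Compositional update | $\kappa^{-1/4}$ | $\sqrt{\eta_{\min}}$ | rigid motions, even with filtering |
| Translations | $\kappa^{-1/6}$ | $\sqrt{\eta_{\min}}$ | band-limited images |

Next, we examine how much Gaussian filtering can help in the noiseless case. **To recover all translations of length at most $\delta\ll R$ for all nonnegative images of radius $R$, a fixed filter must have size at least of order $\delta^{3/4}R^{1/4}\log^{1/8}(R/\delta)$, and this size suffices.**

Finally, we show that for rigid motions the capture radius does not tend to infinity with the filter size. This holds for every centered nonnegative image with finite third moments and anisotropic covariance. A single translation makes the method turn such an image upside down at all sufficiently coarse scales.

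Section 2 sets up the problem. Section 3 gives the guarantees and the matching examples, and Section 4 treats the filter size. Section 5 discusses earlier work and Section 6 concludes. The proofs are in the appendices.

## 2 Iterative Registration with Tangent Distance

Let $\mathbb G$ be a closed $d$-dimensional group of affine maps of the plane. Fix a Euclidean norm $|\cdot|$ on its Lie algebra $\mathfrak g$ and a smooth chart $\lambda\mapsto g_\lambda$ with $g_0=I$. For translations we take $g_\lambda X=X+\lambda$. For rigid motions we identify $\mathbb R^2$ with $\mathbb C$ and take $g_\lambda X=e^{i\theta}X+t$, where $\lambda=(\theta,t)\in\mathbb R^3$.

The group acts on real patterns in $L^2(\mathbb R^2)$ by $U(g)p=p\circ g^{-1}$. We assume that $g\mapsto U(g)p$ is $C^2$, and we write $p_\lambda=U(g_\lambda)p$. The tangent vectors at $p$ and the metric tensor $G$ are given by

$$D_\xi p=\frac{d}{ds}\Big|_{s=0}U(\exp s\xi)p,\qquad \|\xi\|_G^2=\xi^TG\xi=\|D_\xi p\|^2 .$$

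The extreme eigenvalues of $G$ are $\eta_{\max}\ge\eta_{\min}>0$, and $\kappa=\eta_{\max}/\eta_{\min}$.

As in [4], the target is $q=p_{\lambda_o}+n$, where $n$ is orthogonal to the tangent space at $p_{\lambda_o}$. The noise level is $\nu=\|n\|$. At the current estimate $g$, the method computes

$$\zeta=\arg\min_{\xi\in\mathfrak g}\|q-U(g)(p+D_\xi p)\| \tag{1}$$

and applies one of two updates.

- The *additive* update, used in [4], replaces $\lambda$ with $\lambda+v$, where $g_\lambda^{-1}\partial_vg_\lambda=\zeta$.
- The *compositional* update replaces $g$ with $g\exp\zeta$.

They coincide for translations. We always start at the identity and take full steps. We say that $\lambda_o$ is *recovered* if the estimates converge to $g_{\lambda_o}$. The *capture radius* of $p$ is the supremum of the $r$ such that every $\lambda_o$ with $|\lambda_o|<r$ is recovered when $\nu=0$.

In the hierarchical method, step $k$ is applied to $\phi_{\rho_k}*p$ and $\phi_{\rho_k}*q$, where $\phi_\rho(X)=(\pi\rho^2)^{-1}e^{-|X|^2/\rho^2}$. The value $\rho_k=0$ means no filtering.

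To separate conditioning from smoothness, we say that $p$ has *tangent bandwidth* at most $B$ if

$$\|D_\xi D_\zeta p\|\le B\,|\xi|\,\|D_\zeta p\|\qquad\text{for all }\xi,\zeta\in\mathfrak g. \tag{2}$$

This is Bernstein's inequality, required only of the tangent vectors. For translations it holds whenever the Fourier transform $\mathcal Fp$ vanishes outside $|\omega|\le B$. For rigid motions it holds with $B=\Omega+M+1$ if the spectrum lies in $|\omega|\le\Omega$ and the angular harmonics have order at most $M$. Neither condition restricts $\kappa$.

## 3 Analysis of the Capture Radius

### 3.1 Convergence guarantees

We begin with the method without filtering.

**Theorem 1.** *Let $p$ have tangent bandwidth at most $B$. There is a constant $c>0$, depending only on $B$, the group, its norm and its chart, such that the following hold.*

*(a) The additive iteration recovers $\lambda_o$ if $|\lambda_o|\le c\kappa^{-1/3}$ and $\nu\le c\sqrt{\eta_{\min}}$.*

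*(b) The compositional iteration recovers $\lambda_o$ if $|\lambda_o|\le c\kappa^{-1/4}$ and $\nu\le c\sqrt{\eta_{\min}}$.*

*(c) For the translation group, $\lambda_o$ is recovered if $|\lambda_o|\le\kappa^{-1/6}/B$ and $\nu\le\sqrt{\eta_{\min}}/(2B)$.*

The proof is in Appendix A. The arguments in [4, 5] make the Euclidean error decrease at every step. At the radii of Theorem 1, a step can increase that error by a power of $\kappa$, so other measures of progress are needed. We factor the remaining transformation along the eigenvectors of $G$, letting the weakest direction act first. The linearization error is then controlled by the quadratic form of $G^{1/2}$.

### 3.2 Optimality for translations

Let $r(\kappa,B)$ be the infimum of the capture radius, under translations, over patterns with spectrum in $|\omega|\le B$ and condition number at most $\kappa$.

**Theorem 2.** *As $\kappa\to\infty$,*

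$$r(\kappa,B)=\big(c_*+o(1)\big)B^{-1}\kappa^{-1/6},$$

*where*

$$c_*=(144A_*)^{1/6}\approx4.94,\qquad A_*=\min_{\pi<v<2\pi}v^2\Big(1-\frac{v}{\sin v}\Big).$$

The proof is in Appendix B.2. The extremal patterns consist of two strong waves with nearly parallel crests and a faint transverse wave. After linearization, the strong waves give estimates of a shift $\delta$ that differ by order $\delta^3$. Least squares reconciles them with a move of order $\delta^3\sqrt\kappa$ along the crests. The faint wave then holds the estimate in the wrong period.

This failure comes from the iteration. The squared distance itself has no other stationary point within $\pi/B$ of the solution.

### 3.3 Optimality for rigid motions

In both of the following examples, the target is an exact translate of the reference pattern.

**Theorem 3.** *Consider rigid motions. There are constants $B$ and $C$ such that, for every sufficiently large $\kappa$, the following patterns exist, each with tangent bandwidth at most $B$ and condition number at most $\kappa$.*

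*(a) A smooth, nonnegative, compactly supported pattern for which the additive iteration without filtering fails on a translation of length at most $C\kappa^{-1/3}$. It stops at an image whose support is disjoint from that of the target.*

*(b) A smooth positive pattern with no nontrivial rigid symmetry, and a translation of length at most $C\kappa^{-1/4}$, for which the estimated angles satisfy*

$$|\theta_k-\pi|\le\tfrac14\qquad\text{for all }k\ge1 .$$

*This holds for either update and for every sequence of filter sizes $\rho_k\ge0$.*

The proof is in Appendix C. Both patterns are nearly round, so that a position error $\delta$ is mistaken for a rotation of order $\delta^2\sqrt\kappa$. In (b), this rotation is about a half turn at every scale. Hence no choice of filter sizes helps, even one made with knowledge of the answer.

In (a), the pattern is centered away from the pivot of the rotations. An additive step through an angle $\Delta$ then moves its center by an unintended amount of order $\Delta^2$. The position error follows $\delta\mapsto\kappa\delta^4$ up to constants, and this recursion diverges above order $\kappa^{-1/3}$.

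The order of the noise level in Theorem 1 is also optimal; see the end of Appendix C.

## 4 Capture Radius with Low-Pass Filtering

### 4.1 Filter size for translations

We now drop the assumptions on bandwidth and conditioning. Let $\mathcal P_R$ be the set of nonzero nonnegative patterns in $L^2$ supported in $|X|\le R$. Let $\hat r(R,\rho)$ be the infimum, over $p\in\mathcal P_R$, of the capture radius of $\phi_\rho*p$ under translations.

**Theorem 4.** *There is an absolute constant $C$ such that the following hold whenever $R\ge C\rho>0$.*

*(a) Up to absolute constant factors,*

$$\hat r(R,\rho)\asymp\rho\,\Big(\frac\rho R\Big)^{1/3}\Big(\log\frac R\rho\Big)^{-1/6}.$$

*(b) Some smooth $p\in\mathcal P_R$ has a noiseless translation of length at most $C\rho(\rho/R)^{1/3}$ that is not recovered with any sequence of filter sizes in $[0,\rho]$.*

The proof is in Appendix B.3. Nonnegativity bounds the spectral tail of the filtered pattern, and the uncertainty principle bounds $\eta_{\min}$ from below. The examples are windowed versions of those in Theorem 2.

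For small $\delta/R$, part (a) shows that the smallest fixed filter that recovers all displacements up to $\delta$ has size

$$\rho\asymp\delta^{3/4}R^{1/4}\log^{1/8}(R/\delta).$$

By (b), a hierarchical scheme with the same guarantee must also use a filter of size at least of order $\delta^{3/4}R^{1/4}$. Thus the coarsest scale cannot be chosen from the displacement alone.

### 4.2 Large filters for rigid motions

Under strong smoothing, a localized nonnegative image becomes nearly round. Filtering therefore produces the situation of Theorem 3(b) from ordinary images.

**Theorem 5.** *Let $p\in L^2$ be nonnegative, with integral one, centroid at the origin and finite third moments. Suppose that its covariance matrix has eigenvalues $\ell_1>\ell_2$. Then there are $\rho_0$ and a noiseless translation of length*

$$\sqrt{(2+\pi^2/2)(\ell_1-\ell_2)}$$

*with the following property. In rigid registration with either update and any filter sizes $\rho_k\ge\rho_0$, we have $|\theta_k-\pi|\le1/4$ for all $k\ge1$.*

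The proof is in Appendix C.3. The theorem concerns the coarse levels of a pyramid, which pass an upside-down estimate to the finer levels. Theorem 3(b) shows that the finer levels need not correct it.

It follows that Corollary 1 of [4] needs a further restriction for rigid motions. At zero noise, its upper limit on the filter size is infinite, and its condition on the initial error involves only the unfiltered pattern. Take a positive, nonradial Schwartz pattern with threefold symmetry, and stretch it slightly along one axis. The radius in that corollary stays bounded away from zero, while $\ell_1-\ell_2$ is positive and arbitrarily small. Theorem 5 then gives an admissible translation that is not recovered. The derivation in [4] takes $\eta_{\min}$ and the trace of the metric to decay at the same rate under filtering, whereas here their ratio is of order $\rho^{-2}$.

## 5 Discussion of Related Work

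We start with the general guarantees. Let $K$ bound the second derivatives of the manifold. Theorem 3 of [4] requires a noise level of order at most $\eta_{\min}/K$ and an initial error of order at most $\eta_{\min}/(K\sqrt{\eta_{\max}})$. Ferreira, Gonçalves and Oliveira [5] treat finite-dimensional least squares with a $K$-Lipschitz Jacobian. They allow the same order of noise, obtain the noiseless radius $2\sqrt{\eta_{\min}}/(3K)$, and prove it optimal in that class. Condition (2) gives $K=O(\sqrt{\eta_{\max}})$, an order attained by our examples, and this yields the table in Section 1.

Condition (2) is analogous to the generalized self-concordance of Bach [7], which also leads to ellipsoidal convergence regions like the one in Appendix A.4. The larger radii of Theorem 1 use the group structure in addition.

The effect of ill-conditioning on gradient-based motion estimates is studied by Kearney, Thompson and Boley [8], who note that smoothing can worsen it. The Fourier expression for the one-step bias, formula (5) below, appears in the work of Robinson and Milanfar [9]. Lefébure and Cohen [10] prove convergence for sufficiently small noiseless translations with a pyramid of ideal low-pass filters. The study [11] examines, for a fixed pattern, how smoothing enlarges the region free of spurious minima. Theorems 2 and 4 give the worst-case radius of the full iteration, which can be much smaller than that region.

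Baker and Matthews [6] establish the first-order equivalence of additive and compositional alignment. The second-order term that separates them in Theorem 3(a) is an instance of the parameter-effects curvature of Bates and Watts [12].

Köser and Koch [13] and Mobahi, Zitnick and Ma [14] argue that isotropic blur is poorly matched to motions other than translations, and they propose alternatives. Theorems 3(b) and 5 give limits on what isotropic Gaussian blur can achieve for tangent distance.

Among more recent results, Buchanan et al. [15] prove convergence of a smoothed gradient scheme for a model of spike-like images. Yan et al. [16] analyze Riemannian gradient descent in terms of extrinsic curvature. Kruse et al. [17] track rotational alignments through increasing bandwidths, taking the accuracy of the Newton steps as an assumption. These works treat other algorithms. We are not aware of earlier matching bounds in $\kappa$ or $R$ for tangent distance.

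## 6 Conclusion

Under a fixed tangent bandwidth, the worst-case capture radius of tangent distance has order $\kappa^{-1/6}$ for translations. For rigid motions it has order $\kappa^{-1/3}$ or $\kappa^{-1/4}$, depending on the update. Gaussian filtering gives uniform guarantees for translations of nonnegative images, at a filter size that grows with the image. For rigid motions it cannot improve the exponent $1/4$.

Our examples concern full steps and do not apply to damped iterations. We have not determined whether the exponents are optimal for groups containing scalings, or whether filtering can raise the additive radius to order $\kappa^{-1/4}$.

## Appendix A. Proof of Theorem 1

Notation introduced in an appendix is local to it, unless stated otherwise. A prime denotes the value after one step.

### A.1 Analysis of one step

Scale $p$ and $q$ so that $\eta_{\max}=1$, and put $\epsilon=\kappa^{-1/2}$. Choose an orthonormal eigenbasis $E_1,\dots,E_d$ of $G$ such that $\sigma_i=\|D_{E_i}p\|$ satisfies $1=\sigma_1\ge\dots\ge\sigma_d=\epsilon$. For $a=\sum a_iE_i$ define

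$$Z(a)=\sum_i\sqrt{\sigma_i}\,|a_i|,\qquad\Phi(a)=\exp(a_1E_1)\cdots\exp(a_dE_d).$$

The bounds on $\sigma_i$ and the Cauchy–Schwarz inequality give

$$\sqrt\epsilon\,|a|\le Z(a)\le\sqrt d\,|a|,\qquad Z(a)\le\sqrt{d/\epsilon}\,\|a\|_G,\qquad Z(a)^2\le d\,|a|\,\|a\|_G. \tag{3}$$

The map $\Phi$ is a chart near the identity. Its bounds are uniform in the basis, since the orthonormal bases form a compact set. We work in a fixed small neighborhood of the identity, where $U(g)$ and its inverse are uniformly bounded. Constants $C$ depend only on the data listed in the theorem.

**Lemma 1.** *If $g^{-1}g_{\lambda_o}=\Phi(a)$, then the solution of (1) satisfies*

$$\|\zeta-a\|_G\le C\big(Z(a)^2+\nu|a|\big).$$

*Proof.* Let $f=D_\xi p$ be a tangent vector. Integrating (2) gives $\|(U(\exp sE_i)-I)f\|\le C|s|\,\|f\|$. The identity $V_1\cdots V_d-I=\sum_iV_1\cdots V_{i-1}(V_i-I)$ then gives, for small $b$,

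$$\|(U(\Phi(b))-I)f\|\le C\|f\|\sum_i|b_i|. \tag{4}$$

Applying the same identity to $p$, we write the linearization error as

$$y:=U(\Phi(a))p-p-D_ap=\sum_j\int_0^{a_j}\big[U(\Phi(a_1,\dots,a_{j-1},s,0,\dots,0))-I\big]D_{E_j}p\,ds .$$

Since $\sigma_j\le\sqrt{\sigma_i\sigma_j}$ for $i\le j$, (4) yields

$$\|y\|\le C\sum_{i\le j}|a_i||a_j|\sigma_j\le CZ(a)^2 .$$

Now take $f=D_{\zeta-a}p$. The normal equations and the orthogonality of $n$ to $U(g_{\lambda_o})f$ give

$$\|U(g)f\|^2=\langle U(g)y,U(g)f\rangle+\langle n,U(g)(I-U(\Phi(a)))f\rangle .$$

The right side is at most $C(Z(a)^2+\nu|a|)\|f\|$, which proves the lemma. ∎

In the next two subsections, $w=\zeta-a$ and $\nu\le c\epsilon$.

### A.2 The additive update

The new error $a'$ is a smooth function of $(\lambda,a,\zeta)$. It vanishes at $a=\zeta=0$, and its linear part there is $a-\zeta$. Hence

$$a'=-w+O(|a|^2+|w|^2).$$

Put $s=\max\{\epsilon^{-1/3}|a|,\ \epsilon^{-2/3}Z(a)\}$, and suppose that $s$ and $c$ are small. Lemma 1 gives $\|w\|_G\le C(s+c)s\,\epsilon^{4/3}$. By (3),

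$$|w|\le C(s+c)s\,\epsilon^{1/3},\qquad Z(w)\le C(s+c)s\,\epsilon^{5/6}.$$

The remainder $a'+w$ is $O(s^2\epsilon^{2/3})$ in both $|\cdot|$ and $Z$. Therefore $s'\le C(s+c)s$.

Initially $s\le C|\lambda_o|\epsilon^{-2/3}\le Cc$. For small $c$, induction shows that $s$ is at least halved at every step and that the estimates stay in our neighborhood. This proves (a).

### A.3 The compositional update

Let $N=Z/\sqrt\epsilon$, so that $N\ge|\cdot|$. Lemma 1 and (3) give

$$N(w)\le C(N(a)+c)N(a).$$

We next bound the Lie bracket in this norm. Since $D_{[E_i,E_j]}p=[D_{E_i},D_{E_j}]p$, condition (2) gives $\|[E_i,E_j]\|_G\le2B\max(\sigma_i,\sigma_j)$. The last inequality in (3) implies

$$N([E_i,E_j])\le C\max\{N(E_i),N(E_j)\}\le CN(E_i)N(E_j).$$

As $N$ is a weighted $\ell^1$ norm, $N([\xi,\chi])\le CN(\xi)N(\chi)$ for all $\xi,\chi$, with $C$ independent of $\epsilon$.

We use the following consequence of the convergence of the Baker–Campbell–Hausdorff series in a normed Lie algebra [18]. There are $c_0,C_0>0$, depending only on $m$ and the bracket constant, such that $\sum_{i=1}^mN(\xi_i)\le c_0$ implies

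$$N\Big(\log(\exp\xi_1\cdots\exp\xi_m)-\sum_i\xi_i\Big)\le C_0\Big(\sum_iN(\xi_i)\Big)^2 .$$

For small $N(a)$ and $c$, the element $\xi=\log(\exp(-\zeta)\Phi(a))$ therefore satisfies $N(\xi)\le C(N(a)+c)N(a)$.

The same estimate shows that $N(b)\le2N(\log\Phi(b))$ whenever $N(b)$ is below a fixed threshold. Apply this along the continuous path $b(t)=\Phi^{-1}(\exp t\xi)$, $0\le t\le1$. If $N(\xi)$ is small, the path cannot reach the threshold, and so

$$N(a')\le2N(\xi)\le C(N(a)+c)N(a).$$

Initially $N(a)\le C|\lambda_o|\epsilon^{-1/2}\le Cc$, and (b) follows by induction.

### A.4 Translations

The following notation is also used in Appendix B. Let $d\mu=(2\pi)^{-2}|\mathcal Fp|^2d\omega$ and $e=\lambda_o-\lambda$. Put $h(x)=x-\sin x$ and $H(x)=h(x)/x$, so that $0\le H(x)\le x^2/6$. By Plancherel's theorem, $G=\int\omega\omega^Td\mu$, and a noiseless step is

$$e'=G^{-1}\!\int\omega\,h(\omega\cdot e)\,d\mu=G^{-1}M(e)e,\qquad M(e)=\int\omega\omega^TH(\omega\cdot e)\,d\mu . \tag{5}$$

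Condition (2) gives $0\preceq M(e)\preceq\frac16B^2|e|^2G$. The noise is treated as in Lemma 1, now with unitary $U$. We obtain

$$\|e'\|_G\le\tfrac16B^2|e|^2\|e\|_G+B\nu|e| .$$

Let $s=B\|e\|_G/\sqrt{\eta_{\min}}$. The hypotheses of (c) give $s\le\frac16+\frac12$ after the first step. Since $s\ge B|e|$, every step satisfies

$$s'\le\big(s^2/6+B\nu/\sqrt{\eta_{\min}}\big)s. \tag{6}$$

From then on the factor is at most $2/3$, which proves (c). ∎

## Appendix B. Proofs of the Results on Translations

### B.1 A pattern with three waves

Fix $a,\tau\in(0,1)$ and $V,T,m_0>0$ such that

$$(1-a)h(V)>V,\qquad V_1:=T\sqrt a\,(1-\tau^2)>V. \tag{7}$$

Fix also $V_2>\max(V_1,1/a)$. For $\epsilon>0$ and $\Omega\ge1$, define frequencies and masses

$$k_0=0,\qquad k_1=\tau(1,-\epsilon\sqrt a),\qquad k_2=(1,\epsilon\sqrt a),\qquad k_3=(0,\Omega),$$

$$m_1=\frac1{2\tau^2},\qquad m_2=\frac12,\qquad m_3=\frac{(1-a)\epsilon^2}{\Omega^2}.$$

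The integrands in (5) are even, so moving mass from $\omega$ to $-\omega$ does not change the step. We call $\mu$ *$\gamma$-concentrated* if, after such moves, it is a sum of positive measures $\mu_0,\dots,\mu_3$ with

$$\mu_0(\mathbb R^2)\le m_0,\qquad|\mu_j(\mathbb R^2)-m_j|\le\gamma m_j\quad(j\ge1),\qquad\int|\omega-k_j|^4d\mu_j\le m_j(\gamma\epsilon)^4\quad(j\ge0).$$

**Lemma 2.** *Let $\gamma$ be sufficiently small in terms of the fixed constants, and let $\epsilon\le\gamma^2$ and $1\le\Omega\le\epsilon^{-1/2}$. Put*

$$\delta=(12T\epsilon/\Omega)^{1/3},\qquad\mathcal B=\{(u,v):|u|\le\epsilon^{2/3},\ V\le\Omega v\le V_2\}.$$

*For every $\gamma$-concentrated $\mu$, the step (5) maps both $(\delta,0)$ and $\mathcal B$ into $\mathcal B$. Moreover, $\kappa=(1+O(\gamma))\epsilon^{-2}$.*

*Proof.* On $\mu_j$ write $\vartheta=\omega-k_j$. Hölder's inequality gives $\int|\vartheta|^id\mu_j\le2m_j(\gamma\epsilon)^i$ for $0\le i\le4$.

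Let $S=\mathrm{diag}(1,\epsilon)$. Direct calculation shows that $\sum_jm_j(S^{-1}k_j)(S^{-1}k_j)^T=I$. By Cauchy–Schwarz, $S^{-1}GS^{-1}=I+O(\gamma)$. This gives the claim on $\kappa$, and it turns (5) into

$$\Omega\,(u'/\epsilon,\ v')=(I+O(\gamma))Y,\qquad Y=\frac\Omega\epsilon\int S^{-1}\omega\,h(\omega\cdot e)\,d\mu .$$

First let $e=(\delta,0)$. On $\mu_0,\mu_1,\mu_2$ we have

$$h(\delta\omega_1)=\delta^3\big(k_{j,1}^3/6+O(\delta^2+|\vartheta|+|\vartheta|^3)\big),$$

and on $\mu_3$ we have $|h(\delta\omega_1)|\le\delta^3|\vartheta|^3$. Hence

$$Y=2T\sum_{j=1,2}m_jk_{j,1}^3S^{-1}k_j+O(\gamma)=\big(T(1+\tau^2),\,V_1\big)+O(\gamma).$$

Next let $e\in\mathcal B$. On $\mu_0,\mu_1,\mu_2$ we have $|\omega\cdot e|\le C(\epsilon^{2/3}+|\vartheta|)$ and $|S^{-1}\omega|\le C(1+|\vartheta|/\epsilon)$. These parts contribute $O(\Omega\epsilon)=O(\gamma)$ to $Y$. On $\mu_3$,

$$h(\omega\cdot e)=h(\Omega v)+O(|\vartheta|),\qquad S^{-1}\omega=\frac\Omega\epsilon\big((0,1)+O(|\vartheta|)\big).$$

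Hence $Y=(0,(1-a)h(\Omega v))+O(\gamma)$. As $h$ is increasing, $(1-a)h(\Omega v)$ lies in $[(1-a)h(V),\,(1-a)(V_2+1)]$, a fixed compact subinterval of $(V,V_2)$.

In both cases, small $\gamma$ gives $V<\Omega v'<V_2$ and $|u'|\le C\epsilon\le\epsilon^{2/3}$. ∎

Thus the translation $(\delta,0)$ is not recovered, even if a different $\gamma$-concentrated measure is used at each step.

### B.2 Proof of Theorem 2

By dilation, it suffices to treat $B=1$.

*The example.* Let $V$ attain $A_*$. The first condition in (7) is equivalent to $1/a>1-V/\sin V$. Taking $\tau$ small, we can therefore satisfy (7) with $T$ arbitrarily close to $\sqrt{A_*}$.

Set $\Omega=1$. Let $\mathcal Fp$ be real, smooth and even, supported within $\gamma\epsilon$ of the points $\pm k_1,\pm k_2,\pm k_3$, with spectral mass $m_j$ near $\pm k_j$. The bandwidth is $1+O(\epsilon)$. By Lemma 2, the capture radius is at most $(12T\epsilon)^{1/3}$ and $\kappa=(1+O(\gamma))\epsilon^{-2}$. Dilate the pattern to bandwidth one, and let $\epsilon\to0$, then $\gamma\to0$, then $T\to\sqrt{A_*}$. This gives $\limsup\kappa^{1/6}r(\kappa,1)\le c_*$.

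*The guarantee.* Fix $0<c<c_*$ and put $T=c^3/12<\sqrt{A_*}$. Suppose that $r(\kappa,1)<c\kappa^{-1/6}$ along a sequence $\kappa\to\infty$. By Theorem 1(c), the condition numbers of the offending patterns tend to infinity. After normalizing and rotating them, we have $G=\mathrm{diag}(1,\epsilon^2)$ with $\epsilon\to0$, and unrecovered errors $e_0$ of length $\delta\le c\epsilon^{1/3}$. Along a subsequence,

$$a_\epsilon:=\epsilon^{-2}\int_{|\omega_2|\le\sqrt\epsilon}\omega_2^2\,d\mu\ \longrightarrow\ a\in[0,1].$$

We first bound $e_1=(u_1,v_1)$. For $|x|\le\delta$ we have $|h(x)-\delta^2x/12|\le\delta^2|x|/12$. Insert this in (5) and split the integral at $|\omega_2|=\sqrt\epsilon$. Cauchy–Schwarz on the inner part and the bound $|\omega_2|\le\omega_2^2/\sqrt\epsilon$ on the outer part give

$$|v_1|\le\frac{\delta^3}{12}+\frac{\delta^2}{12\epsilon^2}\big(\delta\epsilon\sqrt{a_\epsilon}+\delta\epsilon^{3/2}\big)\le T\sqrt a+o(1).$$

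Also $|u_1|\le\|e_1\|_G\le\delta^3/6\le2T\epsilon$.

We claim that $(1-a)H(x)<1$ for $0\le x\le T\sqrt a$. If this fails at $x$, then $x>0$, so $a>0$ and $H(x)>1$. Hence $\sin x<0$ and $1/a\ge1-x/\sin x$. It follows that

$$T^2\ge x^2/a\ge x^2(1-x/\sin x)\ge A_*,$$

a contradiction. The last inequality also holds for $x>3\pi$, where the expression exceeds $(3\pi)^3>A_*$.

By continuity, there are $V>T\sqrt a$ and $\beta<1$ with $(1-a)H\le\beta$ on $[-V,V]$. The box $|u|\le2T\epsilon$, $|v|\le V$ contains $e_1$ for small $\epsilon$. In this box, $|\omega\cdot e|\le V+o(1)$ on the spectrum, and $\omega\cdot e=o(1)$ where $|\omega_2|\le\sqrt\epsilon$. The positive semidefinite matrix $W=G^{-1/2}M(e)G^{-1/2}$ therefore satisfies

$$W_{11}\le\|e\|_G^2/6=O(\epsilon^2),\qquad W_{22}\le\beta+o(1),\qquad W_{12}=O(\epsilon),$$

uniformly in the box. Since $(u'/\epsilon,v')=W(u/\epsilon,v)$, the box is invariant and $\|e\|_G$ decreases geometrically. So $e_0$ is recovered, a contradiction. ∎

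### B.3 Proof of Theorem 4

*The guarantee.* Dilate so that $\rho=1$. Normalize $f=\phi_1*p$ by $\|f\|=1$, and let $\mu$ be its spectral measure. The autocorrelation $A$ of $p$ is nonnegative, and

$$\int|\mathcal Fp|^2e^{-s|\omega|^2/2}d\omega=\frac{2\pi}s\int A(X)e^{-|X|^2/(2s)}dX .$$

Comparing $s=1/2$ with $s=1$ gives

$$\int e^{|\omega|^2/4}d\mu\le2. \tag{8}$$

Let $x$ be the coordinate along any unit vector. We have $xf=\phi_1*(xp)-\frac12\partial_xf$ and $|\phi_1*(xp)|\le Rf$. Therefore

$$1=-2\langle xf,\partial_xf\rangle\le2R\|\partial_xf\|+\|\partial_xf\|^2,$$

which gives $\sqrt{\eta_{\min}}\ge1/(2R+1)$.

Splitting the next integral at $|\omega|^2=16\log R$ and using (8), we get

$$\int|\omega|^2(\omega\cdot\zeta)^2d\mu\le16\log R\,\|\zeta\|_G^2+CR^{-2}|\zeta|^2\le C\log R\,\|\zeta\|_G^2 .$$

So $f$ has tangent bandwidth at most $B=C\sqrt{\log R}$.

By (5), $\omega\cdot e_1$ is an orthogonal projection of $h(\omega\cdot e_0)$ in $L^2(\mu)$. Hence (8) gives $\|e_1\|_G\le C|e_0|^3$. After one step, the quantity $s$ in (6) is at most $C|e_0|^3R\sqrt{\log R}$. The iteration converges if this is at most one, which proves the lower bound on $\hat r$.

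*The examples.* Fix constants satisfying (7), and a smooth $w\ge0$ supported in the unit disc with $\|w\|=1$. Put $\epsilon=L/R$, with $L$ chosen below, and

$$p(X)=\frac1Rw\Big(\frac XR\Big)\Big(c_0+\sum_{j=1}^3c_j\cos(k_j\cdot X)\Big),\qquad c_0=c_1+c_2+c_3 .$$

The remaining parameters depend on the part of the theorem.

- For (a), take $\Omega=\sqrt{\log R}$, $c_j=\sqrt{2m_j}\,e^{|k_j|^2/4}$, and filter size $1$.
- For (b), take $\Omega=1$, $c_j=\sqrt{2m_j}$, and any filter size in $[0,\sqrt{\gamma/2}]$.

In both cases $p\in\mathcal P_R$. For large $R$ we have $c_3\le1$, so $c_0$ is bounded in terms of $\tau$ alone. We may thus fix $m_0\ge2c_0^2$, and then $\gamma$ from Lemma 2, independently of $L$.

Consider the seven discs of radius $R^{-1/2}$ around $0$ and the points $\pm k_j$. Since $\mathcal Fw$ is a Schwartz function, $\int(1+|\omega|)^4d\mu$ over their complement is $O(R^{-N})$ for every $N$. We assign that part to $\mu_0$. In each disc, the contributions of the other six frequencies are also $O(R^{-N})$, and the filter weight equals its central value up to a factor $1+o(1)$.

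Consequently, for $j\ge1$, the mass near $\pm k_j$ is $(1+o(1))m_j$ in case (a). In case (b) it is within $(\gamma/2+o(1))m_j$ of $m_j$. For $j\ge0$, the fourth moment about the center is at most $C_wm_jR^{-4}$, where $C_w$ depends only on $w$.

Choose $L$ with $(\gamma L)^4\ge C_w$. For large $R$, all these filtered measures are $\gamma$-concentrated. By Lemma 2, a translation of length $(12TL/(R\Omega))^{1/3}$ is not recovered. Dilation gives the upper bound in (a), and part (b). ∎

## Appendix C. Proofs of the Results on Rigid Motions

### C.1 One step for a nearly round pattern

Let $p(X)=f(X-z)$ with $z\in\mathbb C$, and let the target be $f(X-y_o)$. The current estimate has the form $f(e^{-i\theta}(X-y))$. We describe it by its angle $\theta$ and its position error $b=e^{-i\theta}(y_o-y)$. In the frame of the estimate, the target is $f(e^{i\theta}(X-b))$.

Write the solution of (1) in this frame as the vector field $X\mapsto i\Delta X+s$. Both updates give $\theta'=\theta+\Delta$.

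In the additive update, $y=e^{i\theta}z+t$, and $t$ is increased by $e^{i\theta}(s-i\Delta z)$. In the compositional update, the center follows the vector field for unit time. With $\chi(\Delta)=\int_0^1e^{iu\Delta}du$, we obtain

$$b'=e^{-i\Delta}\big[b-s-(e^{i\Delta}-1-i\Delta)z\big]\qquad\text{(additive)}, \tag{9}$$

$$b'=e^{-i\Delta}\big[b-\chi(\Delta)s\big]\qquad\text{(compositional)}. \tag{10}$$

Gaussian filtering commutes with rigid motions, so these formulas also apply to filtered steps.

**Lemma 3.** *In polar coordinates $\omega=re^{i\varphi}$, suppose that $\mathcal Ff=\Psi(r)(1+\epsilon P)$, where*

$$P=r^2\sin2\varphi+\alpha r^2+W,\qquad|W|+|\partial_\varphi W|\le\gamma r^3 .$$

*Suppose that $|\alpha|$, $\int(1+r)^{10}|\Psi|^2d\omega$ and $(\int r^2|\Psi|^2d\omega)^{-1}$ are at most $C_0$. If $\epsilon$ and $\gamma$ are sufficiently small and $|b|\le1$, then*

$$s=b+O(\mathcal E),\qquad\Delta=\frac{\operatorname{Re}b^2}{8\epsilon}-\frac{\sin2\theta}2+O\Big(\frac{\mathcal E}\epsilon\Big),$$

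*where $\mathcal E=(|b|+\epsilon+\gamma)(|b|^2+\epsilon)$. The constants depend only on $C_0$.*

*Proof.* We work in $L^2(|\Psi|^2d\omega)$ with its real inner product. Put $F=1+\epsilon P$ and $P_\theta(r,\varphi)=P(r,\varphi+\theta)$. The tangent space has the basis

$$-i\omega_jF=-i\omega_j+O(\epsilon)\quad(j=1,2),\qquad-\partial_\varphi P=-2r^2\cos2\varphi+O(\gamma),$$

in which the step has coefficients $(s,\epsilon\Delta)$. The three leading terms are orthogonal, with norms bounded above and below.

Subtracting the tangent vector $-i(\omega\cdot b)F$ from the residual leaves

$$F\,(e^{-i\omega\cdot b}-1+i\omega\cdot b)+\epsilon(P_\theta-P)e^{-i\omega\cdot b}=Q+O(\mathcal E),$$

where

$$Q=-\tfrac12(\omega\cdot b)^2+\epsilon r^2\big(\sin(2\varphi+2\theta)-\sin2\varphi\big).$$

The function $Q$ is a combination of $r^2$, $r^2\cos2\varphi$ and $r^2\sin2\varphi$, so it is orthogonal to $i\omega_1$ and $i\omega_2$. Its coefficient of $r^2\cos2\varphi$ is $-\frac14\operatorname{Re}b^2+\epsilon\sin2\theta$. Its projection on the leading terms thus has coefficients $(0,\ \frac18\operatorname{Re}b^2-\frac\epsilon2\sin2\theta)$.

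Passing to the exact basis changes these coefficients by $O((\epsilon+\gamma)\|Q\|)$. Since $\|Q\|=O(|b|^2+\epsilon)$, the lemma follows. ∎

Both patterns in Theorem 3 have the form $f=\psi+\varepsilon\psi_\varepsilon$. Here $\psi\neq0$ is a radial Schwartz function, and $\psi_\varepsilon\to\psi_0$ in the Schwartz topology as $\varepsilon\to0$. The angular derivative $\partial_\varphi\psi_0$ is nonzero and orthogonal to $\partial_1\psi$ and $\partial_2\psi$.

For small $\varepsilon$, the tangent vector $-s\cdot\nabla f-\Delta\varepsilon\,\partial_\varphi\psi_\varepsilon$ then has norm comparable to $|s|+\varepsilon|\Delta|$. Each of its Schwartz seminorms is $O(|s|+\varepsilon|\Delta|)$. Hence, for fixed $z$,

$$\kappa\asymp\varepsilon^{-2},\qquad B=O(1). \tag{11}$$

### C.2 Proof of Theorem 3(a)

Let $\psi\ge0$ be nonzero, smooth, radial and compactly supported. Take $z=1$ and

$$f(X)=\tfrac12\big(\psi(X-v)+\psi(X+v)\big),\qquad v=\sqrt{2\epsilon}\,(1,-1).$$

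Then $\mathcal Ff=\mathcal F\psi\,\cos(\omega\cdot v)$. Lemma 3 applies with $\alpha=-1$ and $\gamma=O(\sqrt\epsilon)$. Also, (11) holds with $\varepsilon=\epsilon$ and $\psi_0=(\partial_1-\partial_2)^2\psi$.

*Growth of the error.* Fix a large constant $A$ and a small constant $\tau$, and then take $\epsilon$ small. Call a state *admissible* if

$$A\epsilon^{2/3}\le|b|\le\tau,\qquad|\arg b|\le\pi/8,\qquad|\theta|\le2\sqrt{|b|}.$$

In such a state, $x=|b|^2/\epsilon$ satisfies $\sqrt{|b|}\le A^{-3/2}x$. Lemma 3 gives

$$\Delta=x\big(\tfrac18\cos(2\arg b)+O(\tau+A^{-3/2})\big)\in[x/16,\ x/4].$$

It also gives $s-b=O(|b|)$, and $|b|\le256A^{-3}\Delta^2$.

If moreover $\Delta\le\tau$, then (9) yields

$$b'=\tfrac12\Delta^2\big(1+O(\tau+A^{-3})\big),\qquad\theta'=\Delta\big(1+O(A^{-3/2})\big).$$

In particular, $|b|\le0.4\Delta^2\le|b'|\le0.6\Delta^2$, and the new state is admissible. The next increment therefore satisfies

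$$\frac{\Delta^4}{100\,\epsilon}\le\Delta'\le\frac{\Delta^4}\epsilon. \tag{12}$$

*Choice of the translation.* Start from $\theta=0$ and $b=u\epsilon^{2/3}$, where $A\le u\le9A^4$. Let $\Delta_0,\Delta_1,\dots$ be the angle increments, and put $d_k=\epsilon^{-1/3}\Delta_k$. Then $u^2/16\le d_0\le u^2/4$. As long as $\Delta_0,\dots,\Delta_{k-1}\le\tau$, (12) gives

$$(d_0/5)^{4^k}\le d_k\le d_0^{4^k}.$$

Let $K$ be the largest integer with $A^{2\cdot4^K}<\tau\epsilon^{-1/3}$. The metric has the same eigenvalues at every $\lambda$, so the iteration map is continuous everywhere. Hence $\max_{k\le K}\Delta_k$ is continuous in $u$.

At $u=A$ we have $d_0\le A^2$, so this maximum is below $\tau$. At $u=9A^4$ it is at least $\tau$. Otherwise, $d_0\ge5A^8$ would give $d_K\ge A^{2\cdot4^{K+1}}\ge\tau\epsilon^{-1/3}$, a contradiction. We can therefore choose $u$ for which the maximum equals $\tau$, say $\Delta_j=\tau$.

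*Escape.* The state after this step is admissible, and (12) gives $\Delta_{j+1}\ge\tau^4/(100\epsilon)$. By (9), the following position error is at least $\Delta_{j+1}-O(1)$. For small $\epsilon$, the supports of $p_\lambda$ and $q$ are then disjoint. Hence

$$\langle q-p_\lambda,\partial_ip_\lambda\rangle=-\tfrac12\partial_i\|p_\lambda\|^2=0,$$

and the iteration stops there. The initial translation has length at most $9A^4\epsilon^{2/3}$, which is $O(\kappa^{-1/3})$ by (11). ∎

### C.3 Proofs of Theorems 3(b) and 5

Here $z=0$. Put $\beta_0=e^{i\pi/4}(1-i\pi/2)$, so that $\operatorname{Re}\beta_0^2=\pi$ and $|\beta_0|^2=1+\pi^2/4$.

**Lemma 4.** *Fix $\varepsilon>0$. Suppose that at every step there is a length unit $\ell$ in which the filtered pattern satisfies the hypotheses of Lemma 3 with $\epsilon=\varepsilon/\ell^2$ and a common $C_0$. Suppose that $\epsilon$ and $\gamma$ stay below a sufficiently small constant depending on $C_0$. If the target is the translate by $\sqrt{8\varepsilon}\,\beta_0$, then $|\theta_k-\pi|\le1/4$ for all $k\ge1$, with either update.*

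*Proof.* The ratio $\beta=b/\sqrt{8\varepsilon}$ equals $(b/\ell)/\sqrt{8\epsilon}$, so it does not depend on the unit. By Lemma 3, (9) and (10), on the set $|\beta|\le3$ each step is within $O(\sqrt\epsilon+\gamma)$ of the continuous map

$$\theta'=\theta+\Delta,\qquad\Delta=\operatorname{Re}\beta^2-\tfrac12\sin2\theta,\qquad\beta'=\begin{cases}0&\text{(additive)},\\e^{-i\Delta}(1-\chi(\Delta))\beta&\text{(compositional)}.\end{cases}$$

Let $\mathcal T=\{|\theta-\pi|\le\frac14,\ |\beta|\le\frac14\}$. We have $|x-\frac12\sin2x|\le\frac23|x|^3$ and $|1-\chi(\Delta)|\le|\Delta|/2$. Both limit maps therefore send $\mathcal T$ into $\{|\theta-\pi|\le\frac18,\ |\beta|\le\frac18\}$. Hence the actual steps preserve $\mathcal T$.

At $(0,\beta_0)$ the limit increment is $\Delta=\pi$. The additive limit map gives $(\pi,0)$. Since $\chi(\pi)=2i/\pi$, the compositional one gives $(\pi,\beta_1)$ with

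$$\beta_1=ie^{i\pi/4}\Big(\frac\pi2+\frac2\pi\Big).$$

Here $|\beta_1|<3$ and $\operatorname{Re}\beta_1^2=0$, so the next step gives $(\pi,0)$. By continuity, the actual iteration has $|\theta_1-\pi|\le1/4$ and lies in $\mathcal T$ after two steps. ∎

*Proof of Theorem 3(b).* Let $\psi(X)=\exp(-\sqrt{1+|X|^2})$, and define $p$ by

$$\mathcal Fp=\mathcal F\psi\cdot\Big(1+\varepsilon r^2\sin2\varphi+\frac{i\gamma_0\varepsilon}4r^3\sin3\varphi\Big).$$

The multiplier is a polynomial, and $p-\psi$ is $\varepsilon$ times a real combination of derivatives of $\psi$. Each such derivative is $O(\psi)$ pointwise, so $p>0$ for small $\varepsilon$. A rigid symmetry of $p$ fixes its centroid, which is the origin. It must also preserve the harmonics of orders two and three, so it is the identity.

At filter size $\rho$, use the unit $\ell=\sqrt{1+\rho^2}$. Up to a constant factor, the filtered pattern has the form in Lemma 3 with

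$$\epsilon=\varepsilon/\ell^2,\qquad\alpha=0,\qquad\gamma=\gamma_0/\ell,\qquad\Psi(r)=\mathcal F\psi(r/\ell)\,e^{-(1-\ell^{-2})r^2/4}.$$

The moments of $|\Psi|^2$ are bounded uniformly in $\ell\ge1$. For $\ell\le2$ this follows from the decay of $\mathcal F\psi$, and for $\ell>2$ from the Gaussian factor. Also, $\Psi$ is uniformly bounded below near zero. Thus one $C_0$ serves for all $\rho\ge0$.

Fix a small $\gamma_0>0$. Lemma 4 then applies to every sequence of filter sizes, for all small $\varepsilon$. By (11), the translation has length $O(\sqrt\varepsilon)=O(\kappa^{-1/4})$. ∎

*Proof of Theorem 5.* Put $\varepsilon=(\ell_1-\ell_2)/4$, and choose the axes so that the major axis of the covariance is along $(1,-1)$. The third moments are finite, so

$$\mathcal Fp(\omega)=1-\frac{\ell_1+\ell_2}4r^2+\varepsilon r^2\sin2\varphi+J(\omega),\qquad|J|+r|\nabla J|\le Cr^3 .$$

In the unit $\ell=\rho$, the filtered pattern has the form in Lemma 3 with

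$$\Psi=e^{-r^2/4},\qquad\epsilon=\varepsilon/\rho^2,\qquad\alpha=-\frac{\ell_1+\ell_2}{\ell_1-\ell_2},\qquad\gamma=O(1/\rho).$$

Lemma 4 applies once all filter sizes exceed some $\rho_0$. The squared length of the translation is $8\varepsilon|\beta_0|^2=(2+\pi^2/2)(\ell_1-\ell_2)$. ∎

*Optimality of the noise level.* Take the pattern $p$ of Theorem 3(b) and the target $q=\psi$. The function $D_\xi\psi$ contains only first-order angular harmonics, and $p$ contains none. Since $D_\xi$ is skew-symmetric,

$$\langle\psi-p,D_\xi p\rangle=-\langle D_\xi\psi,p\rangle=0 .$$

The iteration therefore stays at the identity. As $\psi$ is radial, the same orthogonality holds at every pure rotation $\lambda_o$, with $\nu=\|\psi-p\|=O(\varepsilon)=O(\sqrt{\eta_{\min}})$. At this noise level, arbitrarily small nonzero rotations are not recovered.
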